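\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of the PAC Bound for Reinforcement Learning\\ without Real-World Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Deshmukh and Scott (2019) stated a PAC guarantee for Sim-to-Real transfer with rich observations when the real world supplies no rewards. We give a short, self-contained proof, in which their training routine is replaced by a single empirical maximization. Our sample bounds improve on the counts in their appendix. Their printed theorem omits a factor from those counts. We recover the printed bounds when constants may depend on the separation between states. When they may not, we show that the two printed episode bounds are false, and that they become true after multiplication by the number of states per layer.
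\end{abstract}

\section{Introduction}

When real experience is expensive, a reinforcement learning agent can be trained in simulation and then moved to the real world. The move is hardest when the real world gives no rewards, since the agent must recognize its environment from observations alone.

\citet{zds}, whom we abbreviate ZDS, model this situation by a random rich observation Markov decision process (ROMDP). Their Main Theorem says that polynomially many simulated episodes and reward-free real episodes suffice for a near-optimal policy. Their argument combines a consensus test, elimination by squared Bellman error, a recursive search, and an outer loop that returns to states the search has missed. The density estimates are controlled by empirical process theory.

Our contribution is a proof that needs none of these. The hidden transition graph can be learned from one simulator. Once it is known, \emph{one episode per state gives an unbiased estimate of the value of every policy at once}. We average these estimates over simulators and keep the best candidate. The only concentration result we use is Bernstein's inequality.

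What we prove differs from the printed theorem in two ways, and both are forced. First, it concerns our training routine, because the printed routine can fail (Remark~\ref{rem:printed}). Second, our episode bounds contain the number $S$ of states per layer. The appendix of ZDS has the larger factor $HSA$, where $H$ is the horizon and $A$ the number of actions, but their theorem leaves it out. Section~\ref{sec:result} shows when $S$ can be absorbed into a constant, and that in general it cannot be removed.

\section{Related Work}

The model, the use of density estimates as inputs to a predictor, and the merging of action sequences with similar observation densities are due to ZDS. Their training routine adapts that of \citet{kal}. Later Sim-to-Real theory, such as \citet{chen} and \citet{wagenmaker}, treats different models, and we know of no other proof of their theorem.

Evaluating all policies on one reusable sample is the trajectory tree method of \citet{kmn}. \citet{ksg} use a version that stores samples by state, action and time. For deterministic hidden dynamics, \citet{dann} importance-weight the reward of a uniformly random action at each explored state, as we do. \citet{du} recover hidden states layer by layer, and \citet{kls} build a small ``policy emulator'' and maximize over a policy class on it. Our estimator combines these ideas.

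Choosing an adaptation rule by its average performance on sampled tasks is standard in learning to learn \citep{baxter} and domain generalization \citep{blanchard}. The loss bound for a greedy policy goes back at least to \citet{singh}. The uniform rate of kernel density estimation is classical \citep{gine,tsybakov}, and the shift that turns the estimate into a density is that of \citet{gajek}. We prove the versions we need.

\section{Problem Formulation}

We work in the model of ZDS. Write $\Delta(\cX)$ for the set of probability densities on $\cX$. All functions are assumed measurable.

\subsection{Formal Setting}

All environments share a set $\cA$ of $A$ actions and a set of hidden states $\cS=\cS_1\sqcup\dots\sqcup\cS_H$, with $S=\max_h|\cS_h|$. They also share an initial state $s_1$ and an unknown deterministic transition map $T$ that sends $\cS_h\times\cA$ into $\cS_{h+1}$. The observation space $\cX=\cX_1\sqcup\dots\sqcup\cX_H$ lies in a ball of radius $C_B$ in $\mathbb{R}^d$.

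At a state $s\in\cS_h$ of environment $\theta$, the agent sees a fresh observation $x\in\cX_h$ with density $D_{\theta,s}$. It picks an action $a$, earns a random reward in $[0,1]$ with mean $r_\theta(s,x,a)$, and moves to $T(s,a)$. An episode consists of $H$ such steps from $s_1$. For a policy $\pi:\cX\to\cA$ define
\begin{align}
V_\theta(s,\pi)&=\E_{x\sim D_{\theta,s}}\big[r_\theta(s,x,\pi(x))+V_\theta(T(s,\pi(x)),\pi)\big],\label{eq:value}\\
Q^*_{\theta,s}(x,a)&=r_\theta(s,x,a)+V^*_\theta(T(s,a)),\qquad
V^*_\theta(s)=\E_{x\sim D_{\theta,s}}\max_a Q^*_{\theta,s}(x,a),\label{eq:opt}
\end{align}
with all values beyond layer $H$ equal to zero.

The simulators and the real world $\theta_R$ are independent draws from a prior $\mu$. Rewards are visible only in simulators. The agent first trains on simulators. It then collects reward-free episodes from $\theta_R$ and outputs a policy $\hat\pi$. Let $V^*=\E_{\theta\sim\mu}V^*_\theta(s_1)$. The outcome of training is \emph{$\epsilon$-optimal} if
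\[
V^*-\E\,V_{\theta_R}(s_1,\hat\pi)\le\epsilon,
\]
where the expectation is over $\theta_R$ and the episodes collected from it.

\subsection{Main Assumptions}

Write $D_\theta=(D_{\theta,s})_{s\in\cS}$ and $\|D-D'\|_\infty=\sup_{s,x}|D_s(x)-D'_s(x)|$. The five assumptions of ZDS hold for every $\theta$, with known constants.

\begin{assump}[Partial reactiveness]\label{A1}
$Q^*_{\theta,s}(x,a)$ is the same for all states $s$ with $D_{\theta,s}(x)>0$.
\end{assump}

\begin{assump}[Realizability]\label{A2}
The agent has a class $\cF$ of $F$ predictors $f:\Delta(\cX)^{|\cS|}\times\cX\times\cA\to[0,1]$. One of them, $f^*$, satisfies $f^*(D_\theta,x,a)=Q^*_{\theta,s}(x,a)$ whenever $D_{\theta,s}(x)>0$.
\end{assump}

\begin{assump}[H\"older densities]\label{A3}
For some $\alpha>1$ and $k=\lceil\alpha\rceil-1$, the partial derivatives of order $k$ of each $D_{\theta,s}$ are $(\alpha-k)$-H\"older with constant $C_\alpha$.
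\end{assump}

\begin{assump}[Lipschitz predictors]\label{A4}
$|f(D,x,a)-f(D',x,a)|\le C_L\|D-D'\|_\infty$ for all $f\in\cF$ and all $D,D',x,a$.
\end{assump}

\begin{assump}[Distinguishable states]\label{A5}
For some $\zeta>0$, $\|D_{\theta,s}-D_{\theta,s'}\|_\infty>\zeta$ whenever $s\ne s'$.
\end{assump}

Assumption~\ref{A2} gives $0\le V_\theta(s,\pi)\le V^*_\theta(s)\le1$. A predictor $f$ and a vector of densities $D$ induce the policy $\pi^f_D(x)=\arg\max_a f(D,x,a)$, with ties broken in a fixed order.

We make explicit two conventions that ZDS use tacitly. Their bias calculation applies Taylor's formula on all of $\mathbb{R}^d$, so Assumption~\ref{A3} refers to the densities extended by zero. Their algorithm assembles the input of a predictor by following action sequences. Accordingly, every state is reachable, and the coordinates of $D$ are ordered in a way that can be read off the transition graph, say by the lexicographically first action sequence reaching each state.

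\section{Methodology}

Each $f\in\cF$ defines a complete rule for a new environment: estimate its densities by $\hat D$, then play $\pi^f_{\hat D}$. Training only has to find the best of these $F$ rules.

\subsection{Kernel Density Estimation}

Let $w(z)=(1-\|z\|)_+$, where $y_+=\max\{y,0\}$. On the finite-dimensional space of polynomials of degree at most $k$, the form $\int uvw$ is an inner product, so some polynomial $q$ represents evaluation at $0$. The kernel $\kappa=qw$ is Lipschitz, vanishes outside the unit ball, and satisfies
\begin{equation}\label{eq:kernel}
\int\kappa(z)u(z)\,dz=u(0)\qquad\text{for every polynomial $u$ of degree at most $k$.}
\end{equation}
Given samples $x_1,\dots,x_n$ and a bandwidth $\tau$, define on $\cX$
\begin{equation}\label{eq:kde}
K(x)=\frac1{n\tau^d}\sum_{i=1}^n\kappa\Big(\frac{x_i-x}{\tau}\Big),\qquad \hat P=(K+c)_+ ,
\end{equation}
where $c$ is the unique real number for which $\int_\cX\hat P=1$. Thus $\hat P\in\Delta(\cX)$ is a legal input to a predictor.

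\begin{proposition}\label{prop:kde}
There is a constant $C=C(d,\alpha,C_\alpha,C_B)$ with the following property. Let $\eta,\rho\in(0,1]$, and let $P\in\Delta(\cX)$ be H\"older as in Assumption~\ref{A3}. With
\[
n(\eta,\rho)=\Big\lceil C\eta^{-2-d/\alpha}\log\frac{2}{\eta\rho}\Big\rceil
\]
independent samples from $P$ and a bandwidth depending only on $\eta,d,\alpha,C_\alpha$, we have $\|\hat P-P\|_\infty\le\eta$ with probability at least $1-\rho$.
\end{proposition}

We call this $\hat P$ an \emph{$(\eta,\rho)$-estimate}. Every estimate below uses fresh episodes.

\subsection{Meta-Policy Learning}

A \emph{path} is a sequence of actions played from $s_1$, and $p\circ a$ is the path $p$ followed by $a$. A path always ends at the same state, so replaying it gives independent observations from that state.

\textbf{Find-Graph} (Algorithm~\ref{alg:graph}) keeps one path for each state and records the transitions. Afterwards we identify each state with its stored path.

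\begin{algorithm}[ht]
\caption{Find-Graph}\label{alg:graph}
\begin{algorithmic}[1]
\STATE Draw one simulator. Let $L_1$ contain only the empty path, and let $L_2,\dots,L_H$ be empty.
\FOR{$h=1,\dots,H-1$ and each $(p,a)\in L_h\times\cA$}
\STATE Compute a $\big(\min\{1,\frac\zeta4\},\frac{\delta}{2HSA}\big)$-estimate $\hat P_{p\circ a}$ of the density at the end of $p\circ a$.
\STATE If $\|\hat P_{p\circ a}-\hat P_{p'}\|_\infty\le\zeta/2$ for some $p'\in L_{h+1}$, set $\hat T(p,a)=p'$.
\STATE Otherwise add $p\circ a$ to $L_{h+1}$ and set $\hat T(p,a)=p\circ a$. Abort if $|L_{h+1}|>S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Densities}$(\theta)$ returns the vector $\hat D$ of $\big(\min\{1,\frac{\epsilon}{8HC_L}\},\frac{\epsilon}{4HS}\big)$-estimates of the densities at the stored paths in environment $\theta$. It uses no rewards.

\textbf{Snapshot}$(\theta)$ runs one new episode for each state $s$. It follows the stored path to $s$, records the observation $x_s$, plays a uniformly random action $a_s$, and records the reward $r_s$. Any policy $\pi$ can be scored on the snapshot by
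\begin{equation}\label{eq:score}
Z(s,\pi)=A\,\mathbf 1[a_s=\pi(x_s)]\,r_s+Z\big(\hat T(s,\pi(x_s)),\pi\big),
\end{equation}
with $Z=0$ beyond layer $H$. The recursion follows the action of $\pi$ whether or not that action was played. The importance weights therefore never multiply, and $0\le Z\le HA$.

\textbf{Train} (Algorithm~\ref{alg:train}) returns the predictor with the highest average score.

\begin{algorithm}[ht]
\caption{Train$(\cF,\epsilon,\delta)$}\label{alg:train}
\begin{algorithmic}[1]
\STATE Run Find-Graph, and set $B=\lceil 64HA\epsilon^{-2}\log(4F/\delta)\rceil$.
\FOR{$j=1,\dots,B$}
\STATE Draw a new simulator $\theta_j$. Let $\hat D_j=\text{Densities}(\theta_j)$, and let $Z_j$ be the score of Snapshot$(\theta_j)$.
\ENDFOR
\RETURN $\hat f\in\arg\max_{f\in\cF}\hat J(f)$, where $\hat J(f)=\frac1B\sum_{j=1}^B Z_j\big(s_1,\pi^f_{\hat D_j}\big)$.
\end{algorithmic}
\end{algorithm}

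\subsection{Deployment in Real World}

As in ZDS, \textbf{Deploy} estimates the real densities and passes them to the trained predictor. It computes $\hat D_R=\text{Densities}(\theta_R)$ and returns $\hat\pi=\pi^{\hat f}_{\hat D_R}$.

\section{Result}\label{sec:result}

The notation $\tO$ hides lower-order logarithms and constants that depend on $d,\alpha,C_\alpha,C_B,C_L$. Logarithms inside asymptotic bounds are read as at least $1$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A5} hold and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Train followed by Deploy is $\epsilon$-optimal. The two procedures use
\begin{align*}
&\cO\Big(\frac{HA}{\epsilon^2}\log\frac F\delta\Big)&&\text{simulators,}\\
&\tO\Big(HSA\Big(1+\frac1\zeta\Big)^{2+\frac d\alpha}\log\frac1\delta+\frac{H^2SA}{\epsilon^2}\Big(\frac H\epsilon\Big)^{2+\frac d\alpha}\log\frac F\delta\Big)&&\text{simulator episodes, and}\\
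&\tO\Big(HS\Big(\frac H\epsilon\Big)^{2+\frac d\alpha}\Big)&&\text{reward-free real episodes.}
\end{align*}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof, in Appendix~\ref{app:main}, has three steps.

\noindent\textbf{(1)} Find-Graph recovers $T$, because the states are separated.

\noindent\textbf{(2)} $\hat J(f)$ is an average of bounded, independent, unbiased estimates of the real-world value of the rule defined by $f$. Hence $\hat f$ is within $\epsilon/2$ of the best rule.

\noindent\textbf{(3)} The rule defined by $f^*$ is within $\epsilon/2$ of $V^*$, because it is greedy for an accurate approximation of $Q^*$.
\end{proof}

For $\epsilon\ge1$ every policy is $\epsilon$-optimal. To compare with ZDS, who also assume $\epsilon\le250H^2\sqrt AC_L\zeta$, put
\[
B_0=\frac{H^4A}{\epsilon^2}\log\frac{FS}\delta,\quad
N_0=\Big(\frac{H^2\sqrt A}{\epsilon}\log\frac S\delta\Big)^{2+\frac d\alpha},\quad
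M_0=\frac{H^{11}S^2A^3}{\epsilon^5}(\log F)^2\Big(\log\frac1\delta\Big)^3.
\]
The first row below is their printed statement. The second row uses the counts in their corollary ``DFS-Distribution \& Deploy'', from which they derive that statement.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
&Simulators&Simulator episodes&Real episodes\\ \hline
ZDS, as printed&$\tO(B_0)$&$\tO(M_0+B_0N_0)$&$\tO(N_0)$\\
ZDS, appendix&$\tO(B_0)$&$\tO(M_0+HSA\,B_0N_0)$&$\tO(HSA\,N_0)$\\
Implied by Theorem~\ref{thm:main}&$\cO(B_0)$&$\tO(S\,B_0N_0)$&$\tO(S\,N_0)$\\ \hline
\end{tabular}
\end{center}

\begin{corollary}\label{cor:compare}
If $\epsilon\le250H^2\sqrt AC_L\zeta$, then Train and Deploy satisfy the third row, and hence the second. If the hidden constants may also depend on $\zeta$, they satisfy the first row as printed.
\end{corollary}

If the constants may not depend on $\zeta$, no method satisfies the first row. This follows from the next result, which plays no part in the proof of Theorem~\ref{thm:main}.

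\begin{proposition}\label{prop:lower}
Fix $d$, $\alpha>1$ and $H\ge2$. There are constants $C_\alpha,C_B$ such that the following holds for all large $A$ and all $\epsilon\in(0,\frac14]$. There are two instances with a common class $\cF$ that satisfy Assumptions~\ref{A1}--\ref{A5} with $S=A^{H-1}$, $F=2$, $C_L=1$ and $\zeta=\epsilon/\sqrt A$. Any method that is $\epsilon$-optimal with probability at least $\frac34$ on both needs a budget of more than
\[
\tfrac18\,S\,(4\epsilon)^{-1-d/\alpha}
\]
episodes in the simulators, and also in the real world.
\end{proposition}

These instances meet the condition of ZDS on $\epsilon$. For fixed $\epsilon$ and $\delta=\frac14$ we have $N_0=\tO(A^{1+d/(2\alpha)})$, while $\Omega(A^{H-1})$ real episodes are needed. So the printed real-world bound fails when $H>2+d/(2\alpha)$. Taking $H$ large shows that $SN_0$ cannot be replaced by $S^{1-c}N_0$ for any $c>0$. The printed simulator bound fails too: for $H=20$, $d/\alpha=27$ and $\epsilon=1/A$ it is $\tO(A^{46.5})$, while $\Omega(A^{47})$ episodes are needed.

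\section{Conclusion \& Future Work}

Distinguishable states reveal the transition graph, and a known graph reduces Sim-to-Real training to comparing $F$ sample means. Realizability and the Lipschitz condition serve only to bound the values and to show that one of the $F$ rules is good. For the real world, our upper and lower bounds are both linear in $S$ up to logarithms, but their exponents in $1/\epsilon$ differ by one. We leave that gap open.

\appendix

\section{Proof of Proposition~\ref{prop:kde}}

We use Bernstein's inequality \citep[Chapter~2]{blm} in the following form. If $Y_1,\dots,Y_n$ are i.i.d.\ with $|Y_1|\le M$ and $\E Y_1^2\le M$, then for $0<t\le1$,
\begin{equation}\label{eq:bernstein}
\Pr\Big(\Big|\frac1n\sum_{i=1}^nY_i-\E Y_1\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2M+4Mt/3}\Big)\le2\exp\Big(-\frac{nt^2}{4M}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kde}]
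The constants $c_1,c_2,c_3\ge1$ below depend only on $d,\alpha,C_\alpha$. The mean of $K(x)$ is $P_\tau(x)=\int\kappa(z)P(x+\tau z)\,dz$. On the unit ball, $z\mapsto P(x+\tau z)$ differs from its Taylor polynomial of degree $k$ at $0$ by $\cO(\tau^\alpha)$. By \eqref{eq:kernel}, this polynomial integrates against $\kappa$ to $P(x)$. Hence
\begin{equation}\label{eq:bias}
\|P_\tau-P\|_\infty\le c_1\tau^\alpha .
\end{equation}
The case $\tau=1$ gives $\|P\|_\infty\le\|\kappa\|_\infty+c_1$.

Now put $t=\eta/8$ and $\tau=(t/c_1)^{1/\alpha}$. For fixed $x$, $K(x)$ is an average of i.i.d.\ terms that are bounded by $\|\kappa\|_\infty\tau^{-d}$ and have second moment at most $\|P\|_\infty\|\kappa\|_2^2\tau^{-d}$. So \eqref{eq:bernstein} applies with $M=c_2\tau^{-d}$.

Both $K$ and its mean $P_\tau$ are Lipschitz with constant $\Lambda=c_3\tau^{-d-1}$. Take a $(t/\Lambda)$-net of $\cX$ with $N\le(1+2C_B\Lambda/t)^d$ points. For large enough $C$ we have $n(\eta,\rho)\ge4Mt^{-2}\log(2N/\rho)$. Thus, with probability at least $1-\rho$, $|K-P_\tau|\le t$ at every point of the net. On this event $|K-P_\tau|\le3t$ on all of $\cX$, and \eqref{eq:bias} gives $|K-P|\le4t=\eta/2$.

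It follows that $(K-\eta/2)_+\le P\le(K+\eta/2)_+$ on $\cX$. Integrating shows that the constant in \eqref{eq:kde} satisfies $|c|\le\eta/2$. Since $P\ge0$, we conclude that $|\hat P-P|\le|K+c-P|\le\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Find-Graph]\label{lem:graph}
With probability at least $1-\delta/2$, each $L_h$ contains exactly one path to each state of $\cS_h$, and $\hat T=T$ under this identification.
\end{lemma}

\begin{proof}
At most $HSA$ estimates are computed. Given the past, each has error above $\zeta/4$ with probability at most $\delta/(2HSA)$. Suppose that none does. Then two estimates for the same state are within $\zeta/2$ of each other. By Assumption~\ref{A5}, estimates for different states are more than $\zeta/2$ apart. So every comparison is decided correctly, and the claim follows by induction on $h$.
\end{proof}

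\begin{lemma}[Snapshot]\label{lem:snapshot}
If Find-Graph succeeds, then $\E Z(s,\pi)=V_\theta(s,\pi)$ for every fixed $\theta$, $\pi$ and $s$.
\end{lemma}

\begin{proof}
We use backward induction on the layer of $s$. Condition on $x_s$. Since $a_s$ is uniform, the first term of \eqref{eq:score} has mean $r_\theta(s,x_s,\pi(x_s))$. The scores at the next layer depend only on the episodes run for states in later layers, so they are independent of $x_s$. By induction, the second term has mean $V_\theta(T(s,\pi(x_s)),\pi)$. Averaging over $x_s$ gives \eqref{eq:value}.
\end{proof}

\begin{lemma}[Greedy policy]\label{lem:greedy}
If $\|D-D_\theta\|_\infty\le\eta$ and $\pi=\pi^{f^*}_D$, then $V^*_\theta(s_1)-V_\theta(s_1,\pi)\le2HC_L\eta$.
\end{lemma}

\begin{proof}
Let $G(s)=V^*_\theta(s)-V_\theta(s,\pi)$. By \eqref{eq:value} and \eqref{eq:opt},
\[
G(s)=\E_{x\sim D_{\theta,s}}\Big[\max_aQ^*_{\theta,s}(x,a)-Q^*_{\theta,s}(x,\pi(x))\Big]+\E_{x\sim D_{\theta,s}}G\big(T(s,\pi(x))\big).
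\]
The action $\pi(x)$ maximizes $f^*(D,x,\cdot)$, which is within $C_L\eta$ of $Q^*_{\theta,s}(x,\cdot)$ by Assumptions~\ref{A2} and~\ref{A4}. So the first expectation is at most $2C_L\eta$. Iterate over the $H$ layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a successful run of Find-Graph. For $f\in\cF$ let
\[
J(f)=\E\,V_\theta\big(s_1,\pi^f_{\hat D}\big),\qquad\text{where }\theta\sim\mu\text{ and }\hat D=\text{Densities}(\theta).
\]
The expected value of the deployed policy is exactly $J(\hat f)$.

For every $\theta$, a union bound over the states gives $\|\hat D-D_\theta\|_\infty\le\epsilon/(8HC_L)$ except with probability $\epsilon/4$. When this bound holds, $\pi^{f^*}_{\hat D}$ loses at most $\epsilon/4$ by Lemma~\ref{lem:greedy}. Otherwise it loses at most $1$. Hence $J(f^*)\ge V^*-\epsilon/2$.

Fix $f\in\cF$. The variables $Y_j=Z_j(s_1,\pi^f_{\hat D_j})$ are i.i.d.\ and lie in $[0,HA]$. Lemma~\ref{lem:snapshot}, applied conditionally on $(\theta_j,\hat D_j)$, gives $\E Y_j=J(f)\le1$. Consequently $\E Y_j^2\le HA\cdot\E Y_j\le HA$. Apply \eqref{eq:bernstein} with $M=HA$ and $t=\epsilon/4$, and take a union bound over $\cF$. With probability at least $1-\delta/2$, we get $|\hat J(f)-J(f)|\le\epsilon/4$ for all $f$, and then
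\[
J(\hat f)\ge\hat J(\hat f)-\frac\epsilon4\ge\hat J(f^*)-\frac\epsilon4\ge J(f^*)-\frac\epsilon2\ge V^*-\epsilon .
\]
Together with Lemma~\ref{lem:graph}, the total failure probability is at most $\delta$.

It remains to count. Put
\[
n_0=n\Big(\min\Big\{1,\frac\zeta4\Big\},\frac{\delta}{2HSA}\Big),\qquad
n_1=n\Big(\min\Big\{1,\frac{\epsilon}{8HC_L}\Big\},\frac{\epsilon}{4HS}\Big).
\]
We use $B+1$ simulators, at most $HSA\,n_0+BHS(n_1+1)$ simulator episodes, and at most $HS\,n_1$ real episodes. Substituting the formula for $n(\eta,\rho)$ gives the stated bounds.
\end{proof}

\section{Proof of Corollary~\ref{cor:compare} \& Proposition~\ref{prop:lower}}

This appendix concerns only the comparison with the printed theorem of ZDS.

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The hypothesis says that $1/\zeta\le250C_LH^2\sqrt A/\epsilon$, so $n_0=\tO(N_0)$. Also $H(n_1+1)=\tO(N_0)$, and both $HA$ and $B+1$ are $\cO(B_0)$. The counts above now give the third row.

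For the first row, it suffices to bound $S$ in terms of $d,\alpha,C_\alpha,C_B,\zeta$. Fix $\tau$ with $c_1\tau^\alpha\le\zeta/4$. As $P$ ranges over the densities allowed by Assumption~\ref{A3}, the functions $P_\tau$ are uniformly bounded and uniformly Lipschitz on the ball of radius $C_B$. By the Arzel\`a--Ascoli theorem, they are covered by finitely many sup-norm balls of radius $\zeta/4$, and the number of balls depends only on the five constants. By \eqref{eq:bias} and Assumption~\ref{A5}, no ball contains the smoothed densities of two different states of one environment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The idea is to hide a sign at one random state of the last layer. Put $\lambda=4\epsilon$ and $\omega=\lambda^{1+d/\alpha}$.

\medskip\noindent\textbf{Construction.}
The states form a complete $A$-ary tree with $H$ layers and $S$ leaves. Fix a smooth density $g$ with $g(0)=1$, supported in a ball about $0$. Take pairwise disjoint translates of this ball: $3H+1$ of them for each $\cX_h$, and two more for $\cX_H$ with centers $z_{+1}$ and $z_{-1}$.

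Let $m=\lceil A^{1/3}\rceil$. In each layer, consider the mixtures of the $3H+1$ corresponding translates of $g$ whose first $3H$ weights lie in $\{j/(3Hm):0\le j<m\}$. There are $m^{3H}\ge S$ of them, so we can give each state $s$ its own mixture $P_s$. Evaluating at the centers shows that any two of the $P_s$ are at distance at least $1/((3H+1)m)$. This exceeds $A^{-1/2}\ge\zeta$ for large $A$.

An environment is a uniformly random pair $\theta=(i,b)$, where $i$ is a leaf and $b\in\{\pm1\}$. Set $D_{\theta,s}=P_s$ for $s\ne i$, and
\[
D_{\theta,i}=(1-\omega)P_i+u_b,\qquad u_b(x)=\lambda\,g\big((x-z_b)/\lambda^{1/\alpha}\big).
\]
The bump $u_b$ has mass $\omega$ and the same H\"older constant as $g$, so Assumption~\ref{A3} holds with $C_\alpha$ independent of $A$ and $\epsilon$. At $z_b$, the density $D_{\theta,i}$ equals $\lambda>\zeta$ and all the others vanish, so Assumption~\ref{A5} holds.

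Fix a surjection $\chi:\cA\to\{\pm1\}$. The two instances are indexed by $\sigma\in\{\pm1\}$. In instance $\sigma$, the first action $a$ earns $\lambda$ if $\chi(a)=\sigma b$, and every other reward is zero. Then $V^*=\lambda$, and $Q^*$ is realized by the $1$-Lipschitz predictor
\[
f_\sigma(D,x,a)=\mathbf 1[x\in\cX_1]\,\min\Big\{1,\max_sD_s(z_{\sigma\chi(a)})\Big\}.
\]
So Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold with $\cF=\{f_{+1},f_{-1}\}$.

\medskip\noindent\textbf{Coupling.}
Consider a phase, training or deployment, that uses at most $S/(8\omega)$ episodes. Its \emph{blank run} has the same rewards, but draws every observation from $P_s$. To obtain the true run, at each visit to the special leaf of the current environment replace the observation, with probability $\omega$, by a draw from $u_b/\omega$. The two runs agree until the first replacement. The blank run is independent of the special leaves, and each episode visits one leaf. So it makes at most $1/(8\omega)$ such visits in expectation, and the runs differ with probability at most $\frac18$.

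\medskip\noindent\textbf{Real episodes.}
Suppose deployment has this budget, and fix any outcome of training. Deployment sees no rewards, so the policy from its blank run is independent of $b$ and has expected value $\lambda/2$. The true policy therefore has expected value at most $\lambda/2+\lambda/8<V^*-\epsilon$.

\medskip\noindent\textbf{Simulator episodes.}
Suppose training has this budget. Its blank run depends on simulator $j$ only through the uniform sign $\sigma b_j$, so it has the same law in both instances. For any fixed outcome of training, the deployed values in the two instances sum to $\lambda$. Indeed, deployment sees no rewards, and in each environment every first action is rewarded in exactly one instance. So every outcome loses at least $\lambda/2>\epsilon$ in some instance. For some $\sigma$, the blank run therefore fails with probability at least $\frac12$, and the true run fails with probability at least $\frac38>\frac14$.
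\end{proof}

\begin{remark}\label{rem:printed}
The routine Sim2Real of ZDS can fail as printed. With $\phi=\epsilon/(500H^2\sqrt A)$, it keeps every predictor whose excess squared Bellman risk is at most $8\phi$. Their Appendix~E treats this slack as if it were of order $\phi^2$.

Take $H=1$, $A=2$, $\epsilon\le1/400$, and a single environment in which the two actions have deterministic rewards $2\epsilon$ and $0$. Let $\cF=\{f^*,f\}$, where $f$ predicts $0$ and $\epsilon/4$. The risk of $f$ is at most $4\epsilon^2\le8\phi$, so $f$ survives. The routine picks an arbitrary survivor to estimate $V^*$ and an arbitrary survivor to test. If it picks $f$ both times, the estimate is $\epsilon/4$ and the observed return is $0$. These pass its acceptance test, whose tolerance is $\epsilon/2$, and it outputs a policy that loses $2\epsilon$.
\end{remark}

\end{document}
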